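# A short proof of the normal limit law for a binary search scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $N$ specimens is contaminated with a fixed probability $p\in(0,1)$, independently of the others, and one test reveals whether a pool of specimens contains a contaminated one. The binary search scheme identifies all contaminated specimens by repeatedly halving the pools that test positive. Papanicolaou proved that the number $T(N)$ of tests, once standardized, converges to the standard normal law as $N\to\infty$, both in distribution and with all moments.

We give a short, self-contained proof of this theorem. Outside an event of exponentially small probability, $T(N)$ is one plus the independent costs of the two halves. Hence each of its cumulants is additive up to a bounded error, and so is $O(N)$. Since the variance grows at least linearly, the theorem follows, with an error $O(N^{-1/2})$ for each fixed moment. We also recover the explicit form of the limit theorem for $N=2^n$.

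## 1 Introduction

Suppose that $N$ specimens must each be classified as clean or contaminated. Each one is contaminated with probability $p$ and clean with probability $q:=1-p$, independently of the rest. Rather than examine them separately, one may pool portions of several specimens and learn from a single test whether they are all clean. This idea of *group testing* goes back to Dorfman [4]; see also Sobel and Groll [13] and the survey [1].

The *binary search scheme* of Papanicolaou [10] processes a group of $N$ specimens as follows. The pool of the whole group is tested. If it is clean, or if $N=1$, the work is finished. Otherwise the first $\lfloor N/2\rfloor$ specimens, and then the remaining $\lceil N/2\rceil$, are processed by the same rule, with one saving: if the first half is clean, the second half must be contaminated, so the test of its pool is omitted.

Let $\xi_k$ be the indicator that the $k$-th specimen is contaminated. We write

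$$T(N)=T_N(\xi_1,\dots,\xi_N),\qquad \mu(N):=\mathbb{E}[T(N)],\qquad \sigma^2(N):=\mathbb{V}[T(N)] \tag{1.1}$$

for the number of tests, its expectation and its variance. The main result of [10] (Theorem 6 and Corollary 7 in the arXiv version) states that, for fixed $q\in(0,1)$,

$$Y(N):=\frac{T(N)-\mu(N)}{\sigma(N)},\qquad N\ge2, \tag{1.2}$$

converges to a standard normal variable $Z$, in distribution and with all moments. The sequel [11] studies the expectation and the variance when $p\to0$, a regime we do not consider.

The proof in [10], which is the only one we know of, starts from recursions for the expectation, the generating function and the variance. It shows that the increments of the variance are bounded and deduces that $\sigma^2(\lfloor N/2\rfloor)/\sigma^2(N)\to1/2$. It then differentiates the recursion for the characteristic function and argues by induction on the order of the moment, using a convergence lemma for recursions with variable coefficients.

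The contribution of the present note is a proof which needs none of these steps. It rests on two inequalities,

$$\sigma^2(N)\ge cN\qquad\text{and}\qquad |\kappa_m(T(N))|\le C_mN\qquad (N\ge2,\ m\ge2), \tag{1.3}$$

where $\kappa_m$ is the $m$-th cumulant and the positive constants $c$ and $C_m$ depend on $q$. Each is obtained in a few lines. The only limit theorem behind the proof is the classical method of moments.

Let us indicate what is borrowed. Our decomposition of $T(N)$ is a pathwise form of the case distinction made in [10]. The idea of deriving the first inequality of (1.3) from the superadditivity of the variance is also from [10], although we obtain the superadditivity more directly. Proving normality through cumulants is a classical technique; see Janson [8] and the survey [3]. The closest precedent we know for a halving algorithm is the analysis of mergesort by Flajolet and Golin [5] and Hwang [6]. There the cost of merging is independent of the costs of the two halves, so every cumulant satisfies a halving recurrence of the kind studied in [7]. In our problem the corresponding term depends on both halves, and the observation which replaces independence is that it is almost always zero. Finally, Pittel [12] and Neininger and Rüschendorf [9] have general methods for deducing normality from a recurrence and the asymptotics of two moments. We use neither these methods nor such asymptotics.

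Section 2 contains the whole proof of the main result (Theorem 1). In Section 3 we deduce the explicit version for $N=2^n$ (Corollary 1). The appendix (Section 4) contains a variance computation which is needed only for that corollary.

## 2 The case of an arbitrary $N$

Throughout this section $q\in(0,1)$ is fixed, and constants may depend on it.

### 2.1 A decomposition of $T(N)$ and a bound for its variance

For $N\ge2$ put $a:=\lfloor N/2\rfloor$ and $b:=\lceil N/2\rceil$, and let

$$T':=T_a(\xi_1,\dots,\xi_a),\qquad T'':=T_b(\xi_{a+1},\dots,\xi_N)$$

be the numbers of tests which the two halves would require on their own. They are independent and distributed as $T(a)$ and $T(b)$. Let $A$ be the event that the first half is clean, and $D\subset A$ the event that both halves are clean. Then

$$T(N)=S-J,\qquad\text{where}\quad S:=1+T'+T'',\quad J:=\mathbf 1_A+\mathbf 1_D. \tag{2.1}$$

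Indeed, outside $A$ the first test is followed by the full processing of both halves. On $A\setminus D$ the same happens, except that one test is omitted. On $D$ we have $T(N)=T'=T''=1$.

Since $T(1)=1$, formula (2.1) and induction on $N$ give

$$1\le T(N)\le S\le 2N-1. \tag{2.2}$$

**Lemma 1.** There is a constant $c>0$ such that $\sigma^2(N)\ge cN$ for all $N\ge2$.

*Proof.* The event $A$ is independent of $T''$ and forces $T'=1$, while $D$ forces $T'=T''=1$. Therefore

$$\operatorname{Cov}(S,J)=q^a\,[1-\mu(a)]+q^N\,[2-\mu(a)-\mu(b)]\le0, \tag{2.3}$$

and so

$$\sigma^2(N)=\mathbb{V}[S]+\mathbb{V}[J]-2\operatorname{Cov}(S,J)\ge\sigma^2(a)+\sigma^2(b). \tag{2.4}$$

For $N\ge2$ we have $\mathbb{P}\{T(N)=1\}=q^N\in(0,1)$, hence $\sigma^2(N)>0$. Take $c:=\min\{\sigma^2(2)/2,\ \sigma^2(3)/3\}$. The claim holds for $N=2,3$, and (2.4) extends it by induction to $N\ge4$, since then $a,b\ge2$. ■

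### 2.2 The limiting behavior of $T(N)$

The cumulants of a bounded or normal random variable $X$ are defined by the expansion $\log\mathbb{E}[e^{tX}]=\sum_{m\ge1}\kappa_m(X)\,t^m/m!$ near $t=0$. Thus $\kappa_1$ is the expectation, $\kappa_2$ is the variance, and $\kappa_m(Z)=0$ for $m\ge3$. We use two textbook properties.

(i) For $m\ge2$ and constants $s,u$ we have $\kappa_m(sX+u)=s^m\kappa_m(X)$. Moreover, $\kappa_m$ is additive over independent summands.

(ii) The $m$-th cumulant is a polynomial in the first $m$ moments, and the $m$-th moment is a polynomial in the first $m$ cumulants. These polynomials depend only on $m$.

Property (i) is immediate from the definition, and (ii) follows by expanding the logarithm or the exponential as a power series.

**Lemma 2.** For every $m\ge2$ there is a constant $C_m$ such that $|\kappa_m(T(N))|\le C_m(N-1)$ for all $N\ge1$.

*Proof.* Let $N\ge2$. By (2.1) and (2.2), the variables $T(N)/(2N)$ and $S/(2N)$ take values in $[0,1]$ and coincide outside $A$. Hence their moments lie in $[0,1]$, and moments of the same order differ by at most $\mathbb{P}(A)=q^{\lfloor N/2\rfloor}$.

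The polynomial which expresses $\kappa_m$ through the moments is Lipschitz on $[0,1]^m$, say with constant $L_m$ for the maximum norm. Scaling back by (i), we get

$$|\kappa_m(T(N))-\kappa_m(S)|\le L_m(2N)^m q^{\lfloor N/2\rfloor}\le C_m, \tag{2.5}$$

where $C_m$ can be chosen independent of $N$ because $q<1$.

By (i) again, $\kappa_m(S)=\kappa_m(T(a))+\kappa_m(T(b))$. Since $\kappa_m(T(1))=0$, induction on $N$ now gives

$$|\kappa_m(T(N))|\le C_m(a-1)+C_m(b-1)+C_m=C_m(N-1).\qquad ■$$

**Theorem 1.** Fix $q\in(0,1)$, let $Y(N)$ be as in (1.2), and let $Z$ be standard normal. Then, for each $m=1,2,\dots$,

$$\mathbb{E}[Y(N)^m]=\mathbb{E}[Z^m]+O(N^{-1/2}),\qquad N\to\infty, \tag{2.6}$$

where the implied constant depends on $m$ and $q$. Furthermore, $Y(N)\xrightarrow{d}Z$.

*Proof.* The first two cumulants of $Y(N)$ are $0$ and $1$, as are those of $Z$. For $m\ge3$, Lemmas 1 and 2 give

$$|\kappa_m(Y(N))|=\frac{|\kappa_m(T(N))|}{\sigma(N)^m}\le\frac{C_mN}{(cN)^{m/2}}=O(N^{-1/2}). \tag{2.7}$$

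Thus every cumulant of $Y(N)$ differs from that of $Z$ by $O(N^{-1/2})$, and (2.6) follows from (ii). Finally, if all moments of a sequence of random variables converge to those of $Z$, then the sequence converges to $Z$ in distribution. This is the method of moments [2, Theorem 30.2 and Example 30.1]. ■

**Remark 1.** If the scheme is run without the saving described in the introduction, then (2.1) holds with $J=2\cdot\mathbf 1_D$. We still have $\operatorname{Cov}(S,J)\le0$, and $J=0$ outside $A$. Hence Theorem 1 holds for this variant too, with the same proof.

## 3 The case where $N$ is a power of 2

Let $W_n:=T(2^n)$, with expectation $\mu_n$ and variance $\sigma_n^2$. For $q\in[0,1)$ we put $x_k:=q^{2^{k-1}}$ and

$$r_n:=2-\sum_{k=1}^n\frac{x_k+x_k^2}{2^k},\qquad \alpha_1(q):=\lim_n r_n, \tag{3.1}$$

$$\beta(q):=\sum_{k=1}^\infty\left[(x_k+2x_k^2)\,r_k+\frac{x_k^4+x_k^3-5x_k^2-3x_k}{2^k}\right]. \tag{3.2}$$

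The last series converges absolutely, since $0\le r_k\le2$ and $\sum_k x_k<\infty$. These are the constants $\alpha_1(q)$ and $\beta(q)$ of [10], and the next statement is Theorem 3 together with Corollary 2 of that paper.

**Corollary 1.** For fixed $q\in[0,1)$, the variables

$$X_n:=\frac{W_n-2^n\alpha_1(q)}{2^{n/2}} \tag{3.3}$$

converge to $\sqrt{\beta(q)}\,Z$ as $n\to\infty$, in distribution and with all moments.

*Proof.* If $q=0$, then $W_n=2^{n+1}-1$, $\alpha_1(0)=2$ and $\beta(0)=0$, so the claim is clear. Let $q>0$. Taking expectations in (2.1) gives

$$\mu_k=2\mu_{k-1}+1-x_k-x_k^2,\qquad \mu_0=1, \tag{3.4}$$

whence $\mu_n+1=2^nr_n$. Since $0\le r_n-\alpha_1(q)\le2^{1-n}$, it follows that $|\mu_n-2^n\alpha_1(q)|\le1$. Therefore

$$X_n=\frac{\sigma_n}{2^{n/2}}\,Y(2^n)+\varepsilon_n,\qquad n\ge1, \tag{3.5}$$

where $\varepsilon_n$ is deterministic and $|\varepsilon_n|\le2^{-n/2}$. By Proposition A1 of the Appendix, $\sigma_n^2/2^n\to\beta(q)$. Theorem 1 and the binomial theorem now give the convergence of the moments, while Theorem 1 and Slutsky's theorem give the convergence in distribution. ■

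## 4 Appendix

Here we identify the limiting variance in Corollary 1. The formula is due to Papanicolaou [10], and we rederive it from (2.1).

**Proposition A1.** For $q\in(0,1)$ and $n\ge1$, the quantity $\sigma_n^2/2^n$ is the $n$-th partial sum of the series (3.2).

*Proof.* Take $N=2^k$ in (2.1), where $k\ge1$, and write $x=x_k$. Then $\mathbb{P}(A)=x$, $\mathbb{P}(D)=x^2$ and $J^2=\mathbf 1_A+3\cdot\mathbf 1_D$. By (2.3) and the equality in (2.4),

$$\sigma_k^2-2\sigma_{k-1}^2=x+3x^2-(x+x^2)^2+(x+2x^2)(2\mu_{k-1}-2).$$

By (3.4) and $\mu_k+1=2^kr_k$ we have $2\mu_{k-1}-2=2^kr_k-4+x+x^2$. Substituting, we obtain

$$\sigma_k^2-2\sigma_{k-1}^2=2^k(x+2x^2)\,r_k+x^4+x^3-5x^2-3x. \tag{4.1}$$

It remains to divide by $2^k$ and sum over $k=1,\dots,n$, using $\sigma_0^2=0$. ■
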